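# The limits of mixing for lot-sizing on a tree

Claude

*Autonomous unpublished manuscript*

**Abstract**

For constant-capacity lot-sizing on a tree, consider a point satisfying the mixing reformulation of Di Summa and Wolsey. We ask by what factor its set-up variables must be increased to reach a point of the convex hull that holds no more stock at any node. In the worst case this factor is $(1+o(1))\ln N/\ln\ln N$ on trees with $N$ nodes, and $\Theta(\log T)$ on trees of depth $T$. The lower bounds come from uncapacitated instances and hold when all the mixing sets of that reformulation are convexified. The upper bounds use one mixing set per stock variable.

**Keywords:** Lot-Sizing, Scenario Tree, Mixing Sets, Strength of Relaxations.

## 1 Introduction

Di Summa and Wolsey [2] associated two families of mixing sets with lot-sizing on a tree, and proved that the resulting inequalities imply the $(Q,S_Q)$ inequalities of Guan et al. [5]. These sets give the convex hull of the one-period newsboy problem [1, 2]. On a path they solve the problem with Wagner–Whitin costs [12], that is, with an objective $Hs+Qy$, $H,Q\ge0$, in the stocks $s$ and set-ups $y$. On the other hand, a four-node instance in [2] has a facet that they miss.

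Further cuts obtained by combining scenarios appear in [4]. Polynomial algorithms [3, 6] and, in the uncapacitated case, extended formulations [14] are also available. We know of no earlier result that quantifies how far the mixing reformulation can be from the convex hull.

Call a fractional point *$(\alpha,\beta)$-roundable* if some point of the convex hull has stocks at most $\alpha s$ and set-ups at most $\beta y$, componentwise. No condition is placed on the production variables. Our main interest is in $\alpha=1$. This is the case that matters when lot-sizing is part of a larger model with an inventory budget or a shared warehouse: $\beta$ then measures how much a bound on set-up costs can improve when the mixing sets are replaced by the convex hull. On a path one can take $\beta=1$. For trees with constant capacity we prove the following.

- On trees with at most $N$ nodes, the least $\beta$ for which every point of the mixing reformulation is $(1,\beta)$-roundable is $(1+o(1))\ln N/\ln\ln N$ (Propositions 4 and 11).
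- On trees of depth at most $T$, it lies between $1+\frac12\lfloor\log_2T\rfloor$ and $\ln T+\ln\ln T+O(1)$. On arbitrary trees, if the stocks may grow by a factor $1+\varepsilon$, it is $\Theta(\log(1/\varepsilon))$ as $\varepsilon\to0$ (Corollary 9).
- The factor for $\alpha=1$ stays unbounded when all valid inequalities involving a bounded number of scenarios are added (Corollary 5).

The ordinary integrality gap does not reveal this behaviour. For Wagner–Whitin costs our bounds place its worst case between $4/3$ and $e/(e-1)$.

In Section 2 we express the mixing relaxations through distribution functions. Section 3 contains the two families of examples, in both of which the differences between demands decrease geometrically. Sections 4 and 5 give the upper bounds in terms of $T$ and $N$ respectively.

## 2 Mixing Sets and Distribution Functions

The tree has node set $V$, root $0$, $N=|V|$ nodes and depth $T$. The predecessor of $v$ is $p(v)$, where $p(0)=-1$ is a dummy node, and $V^+=V\cup\{-1\}$. We write $u\preceq w$ if $u$ lies on the path from $-1$ to $w$. In that case $\bar P(u,w)$ is the set of nodes on the path from $u$ to $w$ other than $u$, and $y(u,w)=\sum_{v\in\bar P(u,w)}y_v$. The last common node of the paths to $v$ and $w$ is $\mu(v,w)$.

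Given demands $d_v\ge0$ and a capacity $C$, the set $X^{LS}$ is defined by

$$s_{p(v)}+x_v=d_v+s_v,\quad 0\le x_v\le Cy_v\quad(v\in V),\qquad s\in\mathbb R_+^{V^+},\quad y\in\{0,1\}^V.\tag{1}$$

Let $D_v$ be the total demand on the path from $0$ to $v$, with $D_{-1}=0$. We call $D_v+s_v$ the *level* at $v$. In a point of $X^{LS}$ the level is nondecreasing along the arcs and changes only at nodes with a set-up. An instance is *uncapacitated* if $C>\max_vD_v$.

For $v\in V^+$ and $U\subseteq V$, the mixing set of [2, Proposition 3] is

$$\sigma+C\zeta_w\ge D_w-D_v,\quad\zeta_w\in\mathbb Z_+\quad(w:D_w>D_v),\qquad\sigma\ge0,\tag{2}$$

where $\sigma=s_v+\sum_{u\in U}x_u$ and $\zeta_w=\sum_{u\in\bar P(\mu(v,w),w)\setminus U}y_u$. Let $R_2$ be the set of points of the linear relaxation of (1) for which $(\sigma,\zeta)$ lies in the convex hull of (2) for all $v$ and $U$. Define $R_1$ in the same way using only $U=\emptyset$, as in [2, Proposition 2]. Then
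$$\operatorname{conv}(X^{LS})\subseteq R_2\subseteq R_1.$$
We prove lower bounds for $R_2$ and upper bounds for $R_1$, so each bound holds for both.

By the separation theorem, $(s,x,y)$ is $(\alpha,\beta)$-roundable if and only if, for all $H,Q\ge0$, the optimal value over $X^{LS}$ with costs $H,Q$ is at most $\alpha Hs+\beta Qy$.

Fix $y\in[0,1]^V$ and put $z_{vw}=y(\mu(v,w),w)$. Then

$$z_{vw}=z_{p(v),w}-y_v\ \text{ if }v\preceq w,\qquad z_{vw}=z_{p(v),w}\ \text{ otherwise}.\tag{3}$$

For $v\in V^+$ and $t\in\mathbb R$ define

$$f_v(t)=1+\min_{w\in V^+}\Big\{z_{vw}-\Big\lceil\frac{D_w-t}{C}\Big\rceil\Big\},\qquad F_v(t)=\min\{1,f_v(t)^+\}.$$

Each $f_v$ is a nondecreasing right-continuous step function. The definition and (3) give

$$f_v(t+C)=f_v(t)+1,\qquad f_{p(v)}-y_v\le f_v\le f_{p(v)},\tag{4}$$

$$y(u,w)\ge\lceil(D_w-t)/C\rceil-1+f_u(t)\quad\text{for }u\preceq w.\tag{5}$$

Thus $F_v$ is a distribution function with finite support, and $0\le F_{p(v)}-F_v\le y_v$. Taking $u=w=v$ in (5) shows that $f_v(t)\le0$, and so $F_v(t)=0$, for $t<D_v$.

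**Lemma 1** *Every $(s,x,y)\in R_1$ satisfies $s_v\ge\int_{D_v}^\infty(1-F_v(t))\,dt$ for all $v\in V^+$.*

**Proof:** By (4), $\sum_{i\ge0}(1-F_v(t+iC))=(1-f_v(t))^+$. So the integral equals

$$\int_{D_v}^{D_v+C}\max\Big\{0,\ \max_{w:D_w>D_v}\big(\lceil(D_w-t)/C\rceil-\zeta_w\big)\Big\}\,dt$$

evaluated at $\zeta_w=z_{vw}$. This expression is convex in $\zeta$. At a point of (2) it is at most $\int_0^C\lceil(\sigma-t)/C\rceil\,dt=\sigma$. Hence it is at most $\sigma$ on the convex hull of (2). □

In the uncapacitated case all these bounds can be attained at once, even in $R_2$.

**Lemma 2** *For an uncapacitated instance and any $y\in[0,1]^V$,*

$$F_v(t)=\min\big(\{1\}\cup\{z_{vw}:D_w>t\}\big)\quad\text{for }t\ge0.\tag{6}$$

*Moreover the* canonical point *$(s,x,y)$, given by $s_v=\int_{D_v}^\infty(1-F_v)$ and $x_v=\int_0^\infty(F_{p(v)}-F_v)$, lies in $R_2$.*

**Proof:** Formula (6) holds because $\lceil(D_w-t)/C\rceil$ equals $1$ if $D_w>t\ge0$ and is at most $0$ if $D_w\le t$. The balance equations follow from $D_v+s_v=\int_0^\infty(1-F_v)$. Also $0\le x_v\le y_v\max_wD_w\le Cy_v$.

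All right-hand sides in (2) are less than $C$. By [7] (see [2, Proposition 1]), its convex hull is therefore described by nonnegativity and the inequalities

$$\sigma\ge\sum_{i=1}^r(D_{w_i}-D_{w_{i-1}})(1-\zeta_{w_i}),\qquad w_0=v,\quad D_v<D_{w_1}\le\dots\le D_{w_r}.$$

Let $t\in[D_{w_{i-1}},D_{w_i})$ and $\mu=\mu(v,w_i)$. Since $F_{w_i}(t)=0$,

$$F_v(t)\le F_\mu(t)=\sum_{u\in\bar P(\mu,w_i)}(F_{p(u)}-F_u)(t)\le\zeta_{w_i}+\sum_{u\in U}(F_{p(u)}-F_u)(t).$$

So $1-\zeta_{w_i}\le1-F_v(t)+\sum_{u\in U}(F_{p(u)}-F_u)(t)$. The right-hand side is nonnegative for all $t$, and its integral over $[D_v,\infty)$ is at most $\sigma$. Integrating over the $r$ intervals gives the required inequality. □

We also need two standard couplings.

**Lemma 3** *Let $M\ge M'$ be distribution functions with finite support.*

*(i) There are random variables $Z\le Z'$ with distribution functions $M,M'$ such that $\Pr(Z\ne Z')$ is the sum of the upward jumps of $M-M'$.*

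*(ii) If $M'(t+C)\ge M(t)$ for all $t$, there are random variables with these distribution functions such that $Z\le Z'\le Z+C$.*

**Proof:** For (ii), take the same uniformly random quantile of both distributions. For (i), set $Z=Z'$ on the mass common to the two distributions. The cumulative functions of the two remainders differ by $M-M'\ge0$, so we can couple the remainders by quantiles. Each has total mass equal to the sum of the upward jumps of $M-M'$. □

Couplings given on the arcs of a tree combine into one joint distribution: sample each node conditionally on its predecessor.

## 3 Instances on which Mixing is Weak

In both constructions the cumulative demands are taken from the sequence

$$t_0=0,\qquad t_{q+1}=t_q+\eta^q,$$

where $0<\eta<1$, and $C$ exceeds all of them. Since $F_v$ is nondecreasing and equals $1$ from the largest cumulative demand on, the canonical point satisfies

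$$s_v\le\big(1-F_v(D_v)\big)\frac{\eta^q}{1-\eta}\quad\text{if }D_v=t_q.\tag{7}$$

### 3.1 A Path with Pendant Leaves

Fix integers $k\ge1$ and $\lambda\ge2$, and let $n=\lambda^k$. Start from a path $0,1,\dots,n$ with zero demands, called the *trunk*. For each *scale* $i=0,\dots,k$, partition $\{1,\dots,n\}$ into blocks of $\lambda^i$ consecutive nodes, and attach a new leaf to the last node of every block.

There are $L=\sum_{i=0}^k\lambda^{k-i}\le2n$ leaves. Number them $w_1,\dots,w_L$ by increasing scale, and within a scale in the order of their blocks along the trunk. Take $\eta=1/L$ and give $w_q$ the demand $t_q$. Finally set

- $y_0=0$, and $y_j=1/n$ for the trunk nodes $j=1,\dots,n$;
- $y_w=0$ for the leaves of scale $0$, and $y_w=\lambda^{i-1}/n$ for the leaves of scale $i\ge1$.

Let $(s,x,y)\in R_2$ be the canonical point.

**Proposition 4** *The point $(s,x,y)$ has $\sum_vy_v=1+k/\lambda$ and satisfies the budget constraint*

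$$\sum_{q=1}^L\eta^{-q}s_{w_q}\le L-k.\tag{8}$$

*Every point $(\hat s,\hat x,\hat y)\in\operatorname{conv}(X^{LS})$ satisfying (8) has $\sum_v\hat y_v\ge k-1$. Consequently there are uncapacitated instances with at most $N$ nodes having a point of $R_2$ that is $(1,\beta)$-roundable only if $\beta\ge(1-o(1))\ln N/\ln\ln N$.*

**Proof:** The trunk contributes $1$ to $\sum_vy_v$, and each scale $i\ge1$ contributes $1/\lambda$.

Let $w_q$ have scale $i$. The nodes with larger cumulative demand are the leaves $w_{q'}$ with $q'>q$. If $w_{q'}$ also has scale $i$, it is attached at least $\lambda^i$ nodes further down the trunk. If it has a larger scale, then $y_{w_{q'}}\ge\lambda^i/n$. In both cases $z_{w_qw_{q'}}\ge\lambda^i/n$, so (6) gives $F_{w_q}(t_q)\ge\lambda^i/n$. These lower bounds sum to $1$ over each of the $k+1$ scales. By (7),

$$\sum_q\eta^{-q}s_{w_q}\le\frac{L-k-1}{1-1/L}\le L-k.$$

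Next we show that the following inequality is valid for $X^{LS}$:

$$\sum_{j=1}^n\hat y_j+\sum_{q=1}^L\big(\hat y_{w_q}+\eta^{-q}\hat s_{w_q}\big)\ge L-1.\tag{9}$$

Consider a point of $X^{LS}$, and call $q$ *close* if $\hat y_{w_q}=0$ and $\hat s_{w_q}<\eta^q$. If $q$ is close, the level at the trunk node $p(w_q)$ lies in $[t_q,t_{q+1})$. These intervals are disjoint, and the level takes at most $1+\sum_{j=1}^n\hat y_j$ values on the trunk. So at most this many indices are close. Every other index contributes at least $1$ to the second sum. This proves (9), and subtracting (8) gives $\sum_v\hat y_v\ge k-1$.

Any point with $\hat s\le s$ satisfies (8), so $(1,\beta)$-roundability requires $\beta\ge(k-1)/(1+k/\lambda)$. The tree has at most $3\lambda^k+1$ nodes. Given a large $N$, choose $\lambda=\lceil\ln N\rceil$ and $k=\lfloor\log_\lambda((N-1)/3)\rfloor$. Then $k=(1-o(1))\ln N/\ln\ln N$ and $k/\lambda\to0$. □

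The example also gives an integrality gap for a multi-item model. Take $K$ identical items on this tree, sharing a storage capacity of $Ks_v$ at each $v\in V^+$, and minimize the total number of set-ups. The problem is feasible, as no stock need be held. Reformulating every item by $R_2$ gives a bound of at most $K(1+k/\lambda)$. Averaging over the items shows that every integer solution has at least $K(k-1)$ set-ups.

Inequality (9) involves all the scenarios. Inequalities involving only a few of them do not suffice to bound $\beta$.

**Corollary 5** *For an integer $g\ge1$, let $y'_v=\min\{1,(g+1)y_v\}$. Then $(s,x,y')$ lies in $R_2$ and satisfies every valid inequality for $X^{LS}$ that involves the variables of at most $g$ leaves, together with any variables of the non-leaf nodes. It is $(1,\beta)$-roundable only if $\beta\ge(k-1)/((g+1)(1+k/\lambda))$.*

**Proof:** Increasing $y$ within $[0,1]^V$ preserves membership in $R_2$, and the bound on $\beta$ follows from Proposition 4.

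Fix a set $G$ of at most $g$ leaves. Their demands cut $[0,t_L)$ into at most $g+1$ intervals. Obtain $\bar F_v$ by replacing $F_v$ by its average on each of these intervals. Then $\bar F_v$ is a distribution function with mean $D_v+s_v$, and for $v\in G$ it vanishes below $D_v$. The difference $\bar F_{p(v)}-\bar F_v$ takes values in $[0,y_v]$ and has at most $g+1$ upward jumps.

By Lemma 3(i) there are random levels $Z_v$ with distribution functions $\bar F_v$, on the non-leaf nodes and on $G$, which are nondecreasing along the arcs and satisfy $\Pr(Z_v\ne Z_{p(v)})\le y'_v$. Place a set-up wherever the level changes, and add unused set-ups at random so that the probability of a set-up is exactly $y'_v$. At each leaf outside $G$, set up and produce any shortfall. The expectation of this random solution is a point of $\operatorname{conv}(X^{LS})$ that agrees with $(s,x,y')$ except at the leaves outside $G$. □

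### 3.2 A Tree with Many Branches

In terms of the depth, more can be gained by revealing the demands gradually. The dyadic count below is in the spirit of the lower bound for online Steiner trees in [8].

**Proposition 6** *Let $T=2^k$ with $k\ge1$, and let $\alpha\ge1$. If every point of $R_2$ is $(\alpha,\beta)$-roundable for every uncapacitated instance of depth $T$, then*
$$\beta\ge\alpha(1+k/2)-(\alpha-1)T.$$

**Proof:** *The instance.* For $1\le j\le T$, let $\ell(j)$ be the largest power of two dividing $j$. Note that $\sum_{j=1}^T\ell(j)/T=1+k/2$.

Let $\xi_1,\dots,\xi_T$ be independent and uniform on $\{1,\dots,K\}$, and let $\xi_j$ be revealed in period $j-\ell(j)+1$. The *main nodes* form the scenario tree of this process: a node of depth $i$ specifies the values revealed in periods $1,\dots,i$.

Let $j_1<\dots<j_r=j$ be the partial sums of the binary expansion of $j$, starting with the largest power. A main node $v$ of depth $j$ has the *key*
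$$\kappa(v)=(j_1,\xi_{j_1},\dots,j_r,\xi_{j_r}),$$
all of whose entries are known at $v$. The root has the empty key. To each main node $v$ of depth $1,\dots,T-1$ attach an extra leaf $v^*$ with key $(\kappa(v),\infty)$. For a main node $v$ of depth $T$ put $v^*=v$, and note that no key properly extends $\kappa(v)=(T,\xi_T)$.

Order the distinct keys lexicographically, with a prefix preceding its extensions, and assign them the cumulative demands $t_0,t_1,\dots$ in this order. Keys increase along the arcs, so all demands are nonnegative. Set $y_0=0$, $y_v=1/T$ at the other main nodes, and $y_v=1$ at the extra leaves. Let $(s,x,y)$ be the canonical point.

*The stocks.* We claim that $F_{v^*}(D_{v^*})\ge\ell(j)/T$ for each main node $v$ of depth $j\ge1$. Let $D_w>D_{v^*}$. If $w$ is an extra leaf, then $z_{v^*w}\ge1$. Otherwise $\kappa(w)$ first differs from $\kappa(v)$ at some entry of $\kappa(v)$, and is larger there.

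- If this entry is $j_a$, then $w$ has depth at least $j_a+\ell(j_a)\ge j+\ell(j)$, while $\mu(v^*,w)$ has depth at most $j$.
- If this entry is $\xi_{j_a}$, then $w$ has depth at least $j_a$, while $\mu(v^*,w)$ has depth at most $j_a-\ell(j_a)\le j_a-\ell(j)$.

In both cases $z_{v^*w}\ge\ell(j)/T$, and the claim follows from (6).

*The set-ups.* By assumption there is a random point of $X^{LS}$ with $\mathbb E\hat s\le\alpha s$ and $\mathbb E\hat y\le\beta y$. Let $Z_v$ denote its levels. If $D_{v^*}=t_q$, put $J(v)=[D_v,t_{q+1})$. This is the union of the intervals $[t_{q'},t_{q'+1})$ belonging to the keys that begin with $\kappa(v)$. Hence $J(v)$ and $J(v')$ meet only if one of the two keys is a prefix of the other. Since $D_v\le Z_v\le Z_{v^*}$, Markov's inequality and (7) give

$$\Pr(Z_v\notin J(v))\le\Pr(\hat s_{v^*}\ge\eta^q)\le\frac{\alpha}{1-\eta}\Big(1-\frac{\ell(j)}T\Big).\tag{10}$$

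Draw a scenario $v_0,\dots,v_T$ of main nodes from the process $\xi$, independently of the solution. Call $j$ *entered* if $Z_{v_j}\in J(v_j)$ and $Z_{v_{j-\ell(j)}}\notin J(v_j)$.

We have $\kappa(v_j)=(\kappa(v_{j-\ell(j)}),j,\xi_j)$. Given the solution and $v_{j-\ell(j)}$, the value $\xi_j$ is still uniform, and its $K$ values give disjoint intervals $J(v_j)$. So $Z_{v_{j-\ell(j)}}\in J(v_j)$ with probability at most $1/K$. Together with (10), this shows that the expected number of entered indices is at least

$$T-\frac{\alpha}{1-\eta}\Big(T-1-\frac k2\Big)-\frac TK.\tag{11}$$

For an entered $j$, let $i(j)\in(j-\ell(j),j]$ be the first period in which the level lies in $J(v_j)$. There is a set-up at $v_{i(j)}$. Suppose that $i(j)=i(j')$ with $j<j'$. Then $J(v_j)$ and $J(v_{j'})$ meet, so $\kappa(v_j)$ is a proper prefix of $\kappa(v_{j'})$. This gives $i(j)\le j\le j'-\ell(j')<i(j')$, a contradiction.

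Thus (11) is at most the expected number of set-ups at $v_1,\dots,v_T$, which is at most $\beta$. Now let $K\to\infty$ and $\eta\to0$. □

## 4 Rounding in Terms of the Depth

From now on $C$ is arbitrary and $(s,x,y)$ is a fixed point of $R_1$. To round it, we choose random target levels and enough set-ups to meet the demands from those levels.

**Lemma 7** *Let $\hat y\in\{0,1\}^V$ and $(Z_v)_{v\in V^+}$ be random, with $Z$ nondecreasing along the arcs. Suppose that, with probability one,*

$$\hat y(u,w)\ge\lceil(D_w-Z_u)/C\rceil\quad\text{for all }u\preceq w.\tag{12}$$

*If $\Pr(Z_v>t)\le\alpha(1-F_v(t))$ for all $v,t$, and $\mathbb E\hat y\le\beta y$, then $(s,x,y)$ is $(\alpha,\beta)$-roundable.*

**Proof:** Take as levels $X_v=\max_{w\in V^+}\{D_w-C\hat y(\mu(v,w),w)\}$. Then $X_v\ge D_v$, and (3) applied to $\hat y$ gives $0\le X_v-X_{p(v)}\le C\hat y_v$. So these levels define a point of $X^{LS}$. By (12), $X_v\le\max_wZ_{\mu(v,w)}\le Z_v$. Hence
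$$\mathbb E(X_v-D_v)\le\int_{D_v}^\infty\Pr(Z_v>t)\,dt\le\alpha s_v$$
by Lemma 1. The expectation of the solution is the required point. □

We use the familiar rounding by a random shift (see [9] for its use in inventory problems). Given $y'\in[0,1]^V$, draw $\omega$ uniformly from $[0,1)$ and put $\hat y_v=\lfloor y'(-1,v)+\omega\rfloor-\lfloor y'(-1,p(v))+\omega\rfloor$. This *shift rounding* of $y'$ satisfies

$$\hat y\in\{0,1\}^V,\qquad\mathbb E\hat y=y',\qquad\hat y(u,w)\ge\lfloor y'(u,w)\rfloor\quad(u\preceq w).\tag{13}$$

As in work on deterministic capacitated lot-sizing [10], we apply it after scaling $y$, so that nodes with a large $y_v$ always get a set-up.

**Proposition 8** *For constant capacity, every point of $R_1$ is*

*(i) $\big(\alpha,\ \alpha\ln\frac{\alpha}{\alpha-1}\big)$-roundable for every $\alpha>1$;*

*(ii) $(1,\ \ln T+\ln\ln T+O(1))$-roundable if the depth is at most $T$, where $T\ge2$.*

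**Proof:** For $\theta\in(0,1]$ let $Z_v=\min\{t:f_v(t)\ge\theta\}$. By (4), $Z$ is nondecreasing along the arcs. Also $Z_v>t$ if and only if $\theta>F_v(t)$. To check (12), consider $u\preceq w$ with $c=\lceil(D_w-Z_u)/C\rceil\ge1$. By (5), $y(u,w)\ge c-1+\theta$.

(i) Let $\hat y$ be the shift rounding of $y'_v=\min\{1,y_v/\theta\}$. Suppose that $b$ nodes of $\bar P(u,w)$ have $y'_v=1$. If $b<c$, the other nodes have total $y$ at least $c-1-b+\theta$, and hence total $y'$ at least $c-b$. So $y'(u,w)\ge c$ in every case, and (12) follows from (13).

Now draw $\theta$ uniformly from $(1-1/\alpha,1]$. Then $\Pr(Z_v>t)\le\alpha(1-F_v(t))$ and $\mathbb E\hat y_v\le y_v\,\mathbb E(1/\theta)=y_v\,\alpha\ln\frac{\alpha}{\alpha-1}$. Apply Lemma 7.

(ii) Let $\delta=1/\ln(T+1)$ and $\theta'=(1-\delta)\theta$. Put $y'_v=0$ if $y_v<\delta\theta/(T+1)$, and $y'_v=\min\{1,y_v/\theta'\}$ otherwise. Since $|\bar P(u,w)|\le T+1$, its nodes of the second kind have total $y$ at least $c-1+\theta'$. The argument in (i) again gives (12) for the shift rounding of $y'$.

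Draw $\theta$ uniformly from $(0,1]$. Then $\Pr(Z_v>t)=1-F_v(t)$ and

$$\mathbb E\hat y_v\le\int_0^{(T+1)y_v/\delta}\min\Big\{1,\frac{y_v}{(1-\delta)\theta}\Big\}\,d\theta\le\frac{y_v}{1-\delta}\Big(1+\ln\frac{T+1}\delta\Big).$$

The coefficient of $y_v$ is $\ln T+\ln\ln T+O(1)$. □

**Corollary 9** *The following hold for each of $R_1$ and $R_2$, with worst cases taken over constant-capacity instances.*

*(i) For $\alpha=1$ and depth at most $T$, where $T\ge2$, the worst-case $\beta$ lies between $1+\frac12\lfloor\log_2T\rfloor$ and $\ln T+\ln\ln T+O(1)$.*

*(ii) For $\alpha=1+\varepsilon$ with $0<\varepsilon\le\frac12$, the worst-case $\beta$ lies between $\frac12\lfloor\log_2(1/\varepsilon)\rfloor$ and $(1+\varepsilon)\ln(1+1/\varepsilon)$.*

*(iii) For objectives $Hs+Qy$ with $H,Q\ge0$, the worst-case integrality gap is at most $e/(e-1)$. It is at least $4/3$ already for depth two.*

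**Proof:** The upper bounds are Proposition 8, with $\alpha=e/(e-1)$ for (iii). The lower bounds are Proposition 6, with $k=\lfloor\log_2T\rfloor$ for (i), $k=\lfloor\log_2(1/\varepsilon)\rfloor$ for (ii), and $k=1$, $\alpha=\beta$ for (iii). □

## 5 Rounding in Terms of the Number of Nodes

Proposition 8 gives only $\beta=O(\log N)$. To match Proposition 4, we divide the values of $\theta$ into classes whose endpoints differ by a large factor $B$. By looking ahead along the heavy paths of Sleator and Tarjan [13], each class can be served with about one set-up per unit of $y$. These set-ups may be concentrated at a few nodes, so we then spread them out by a scheduling argument.

Call $v\in V$ *big* if $y_v\ge\frac12$, and *small* otherwise. Let $b(u,w)$ be the number of big nodes in $\bar P(u,w)$. Let the *time* $\tau_v$ be the sum of $y$ over the small nodes of $\bar P(-1,v)$. By (4), $f_v(t+C)\ge f_{p(v)}(t)$. Using this at big nodes and $f_v\ge f_{p(v)}-y_v$ at small nodes, we get

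$$f_w\big(t+Cb(u,w)\big)\ge f_u(t)-(\tau_w-\tau_u)\quad\text{for }u\preceq w.\tag{14}$$

We say that $Z$ *moves* at $v$ if $v$ is small and $Z_v>Z_{p(v)}$, or if $v$ is big and $Z_v>Z_{p(v)}+C$.

**Lemma 10** *Let $0\le a<a+m\le1$. There is a random vector $(Z_v)_{v\in V^+}$, nondecreasing along the arcs, such that*

*(i) $f_v(Z_v)>a$ for all $v$, with probability one;*

*(ii) $m\Pr(Z_v\le t)\ge\min\{m,(f_v(t)-a)^+\}$ for all $v,t$;*

*(iii) for the node set $S\subseteq V$ of any directed path,*
$$m\sum_{v\in S}\Pr(Z\text{ moves at }v)\le\sum_{v\in S\text{ small}}y_v+2m(\log_2N+1).$$

**Proof:** At each non-leaf node choose a direct successor with a largest subtree, and call the arc to it *heavy*. The other arcs are *light*. A light arc at least halves the size of the subtree, so a directed path has at most $\log_2N$ light arcs.

Let $\mathcal H(v)$ consist of $v$ and the nodes reached from it by heavy arcs. Define

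$$G_v(t)=\min\Big(\{m\}\cup\{\tau_w-\tau_v:\ w\in\mathcal H(v),\ f_w(t+Cb(v,w))\le a\}\Big),\qquad M_v=\min_{u\preceq v}G_u.$$

Both $G_v/m$ and $M_v/m$ are distribution functions with finite support, and $M_v\le M_{p(v)}$. We give $Z_v$ the distribution function $M_v/m$. If $f_v(t)\le a$ then $M_v(t)=0$, which gives (i). By (14), $G_u\ge\min\{m,(f_u-a)^+\}$. Since $f_u\ge f_v$ for $u\preceq v$, this gives (ii).

It remains to choose the couplings. Let $(u,v)$ be a heavy arc. If $f_u(t)\le a$, then $G_u(t)=G_v(t)=0$. If $f_u(t)>a$, then

$$G_u(t)=\begin{cases}\min\{m,\ G_v(t)+y_v\}&\text{if }v\text{ is small},\\ G_v(t+C)&\text{if }v\text{ is big}.\end{cases}\tag{15}$$

In particular $G_v\le G_u$. If $v$ is big, then
$$M_v(t+C)=\min\{M_u(t+C),G_v(t+C)\}\ge\min\{M_u(t),G_u(t)\}=M_u(t).$$
On such an arc we use Lemma 3(ii), so that $Z$ never moves at $v$. On all other arcs we use Lemma 3(i).

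Cut $S$ at its light arcs into at most $\log_2N+1$ pieces. Consider a piece with first node $v_0$, and let $A=M_{v_0}$. The node $v_0$ contributes at most $m$ to the left-hand side of (iii). As $G_v$ is nonincreasing along the piece, $M_v=\min\{A,G_v\}$ throughout it.

Let $v\ne v_0$ be a small node of the piece, and let $u=p(v)$. The contribution of $v$ is the sum of the upward jumps of $\Delta=M_u-M_v$. Put $t^*=\min\{t:f_u(t)>a\}$. Then $\Delta(t)=0$ for $t<t^*$. For $t\ge t^*$, (15) and $A\le m$ give

$$\Delta(t)=\big|[0,A(t)]\cap[G_v(t),G_v(t)+y_v]\big|,$$

where $|\cdot|$ denotes length. So the jump at $t^*$ is at most $y_v$. The displayed length is nonincreasing in the value $G_v(t)$, and $G_v(t-)\le G_v(t)$. Hence for $t>t^*$,

$$\Delta(t)-\Delta(t-)\le\big|[A(t-),A(t)]\cap[G_v(t),G_v(t)+y_v]\big|=\big|[A(t-),A(t)]\cap[G_v(t),G_u(t)]\big|.$$

For fixed $t$, the intervals $[G_v(t),G_{p(v)}(t)]$ along the piece have disjoint interiors. So the right-hand sides, summed over $v$ and $t$, total at most $\sum_t(A(t)-A(t-))=m$.

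Each piece therefore contributes at most $2m$ plus the sum of $y$ over its small nodes. This proves (iii). □

**Proposition 11** *Let $B\ge2$ be an integer with $B^2\ge2\log_2N+3$. For constant capacity, every point of $R_1$ is $(1,\beta)$-roundable with*
$$\beta=\lceil\log_BN\rceil+6B+6.$$
*For large $N$, the choice $B=\lceil\ln N/(\ln\ln N)^2\rceil$ gives $\beta=(1+o(1))\ln N/\ln\ln N$.*

**Proof:** Put $r=\lceil\log_BN\rceil$, $\gamma=r+6B+4$ and $\rho_j=B^{-j}$.

*The classes.* The functions $f_v$ take finitely many values in $(0,1]$, so we can choose $j^*\ge1$ such that none of these values lies in $(0,\rho_{j^*}]$. Set $a_j=\rho_j$ for $0\le j<j^*$ and $a_{j^*}=0$. For $1\le j\le j^*$ let $m_j=a_{j-1}-a_j$. Then

$$\sum_jm_j=1,\qquad m_j\le B\rho_j,\qquad\sum_{j>i}m_j\le\rho_i.$$

Let $Z^j$ be given by Lemma 10 with $a=a_j$ and $m=m_j$. By part (i) and the choice of $j^*$, we have $f_v(Z^j_v)>\rho_j$. Draw a class $j$ with probability $m_j$ and set $Z=Z^j$. Summing part (ii) over the classes gives

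$$\Pr(Z_v\le t)\ge F_v(t).\tag{16}$$

*The schedule.* Let $h_j=\rho_j/2$. The *cells* of class $j$ are the intervals $[ih_j,(i+1)h_j)$, $i\in\mathbb Z_+$. As $B$ is an integer, any two cells are nested or disjoint.

Fix a path $\Pi$ from the root to a leaf. Each small node $v\in\Pi$ *owns* the time interval $[\tau_{p(v)},\tau_v)$, of length $y_v$. For a cell $I$ of class $j$, let $S(I)=\{v\in\Pi:\tau_{p(v)}\in I\}$. Create a *job* $(j,I)$ of size
$$m_j\Pr\big(Z^j\text{ moves at some node of }S(I)\big),$$
whose *window* is the next cell $I+h_j$. Jobs of size zero are discarded.

A machine of speed $\gamma$ processes the jobs preemptively. At each time it works on the unfinished job of largest class whose window contains that time, if there is one. This is the rate-monotonic rule of [11].

We claim that every job is completed within its window. Let $I'$ be a window of class $i$, and let $W=h_i=\rho_i/2$ be its length. For $j\ge i$, let $\Sigma_j$ be the total size of the class-$j$ jobs whose windows lie in $I'$. We bound $\Sigma_j$ in three ways.

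- There are at most $W/h_j$ such jobs, each of size at most $m_j$. So $\Sigma_j\le2BW$.
- Their sets $S(I)$ together form a subpath of $\Pi$ on which $\tau_{p(v)}$ varies by at most $W$. Without its last node, this subpath has total $y$ at most $W$ over its small nodes. The last node contributes at most $m_j$. So Lemma 10(iii) gives $\Sigma_j\le W+m_j(2\log_2N+3)\le W+B^2m_j$.
- At most $N$ of the sets $S(I)$ are nonempty. So $\Sigma_j\le Nm_j$.

Use the first bound for $i\le j\le i+2$, the second for $i+2<j\le i+r$, and the third for the remaining classes. This gives

$$\sum_{j\ge i}\Sigma_j\le6BW+rW+B^2\rho_{i+2}+N\rho_{i+r}\le(6B+r+4)W=\gamma W.$$

If the job with window $I'$ were left unfinished, the machine would work throughout $I'$ on jobs counted in this sum without finishing them all. The sum would then exceed $\gamma W$. This proves the claim.

For $v\in\Pi$, the schedule before time $\tau_v$ does not depend on how $\Pi$ continues after $v$. Indeed, a job whose window starts before $\tau_v$ has $I\subseteq[0,\tau_v)$, whereas every proper successor $w$ of $v$ has $\tau_{p(w)}\ge\tau_v$. Hence the jobs processed during the time owned by $v$, their sets $S(I)$, and the amounts processed are all determined by $v$.

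*The set-ups.* First take the shift rounding of $\min\{1,2y_v\}$. This sets up at every big node.

Then draw $\omega'$ uniformly from $[0,1)$, independently of everything else, and let $j$ be the class drawn above. Add a set-up at a small node $v$ if there is a job $(j,I)$ such that

- $Z$ moves at some node of $S(I)$, and
- the completed fraction of the job is at most $\omega'$ at time $\tau_{p(v)}$ and greater than $\omega'$ at time $\tau_v$.

The probability that a given job causes a set-up at $v$ is its size times the fraction of it processed during the time owned by $v$. These probabilities sum to at most $\gamma y_v$. So the resulting $\hat y\in\{0,1\}^V$ satisfies $\mathbb E\hat y\le(\gamma+2)y=\beta y$.

*Verification of (12).* For $u\preceq w$ write $c(u,w)=\lceil(D_w-Z_u)/C\rceil$. We have $y(u,w)\le b(u,w)+\tau_w-\tau_u$ and $f_u(Z_u)>\rho_j$. So (5) gives

$$\tau_w-\tau_u>c(u,w)-1-b(u,w)+\rho_j.\tag{17}$$

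Fix $u\preceq w$, and put $c=c(u,w)$ and $b=b(u,w)$. If $c\le b$, the big nodes supply enough set-ups. If $c\ge b+2$, then (13) and (17) give
$$\hat y(u,w)\ge\lfloor b+2(\tau_w-\tau_u)\rfloor\ge b+2(c-1-b)\ge c.$$

Finally let $c=b+1$. Since $f_w(Z_w)>0$, we have $Z_w\ge D_w>Z_u+Cb$. So $Z$ moves at some node of $\bar P(u,w)$. Let $v$ be the first such node. Then $Z_{p(v)}\le Z_u+Cb(u,p(v))$, and therefore $c(p(v),w)\ge b(p(v),w)+1$. Applying (17) to the pair $p(v),w$ gives $\tau_w>\tau_{p(v)}+\rho_j$.

Take a path $\Pi$ through $w$, and consider the job $(j,I)$ with $v\in S(I)$. With probability one it has positive size. Its window lies in
$$[\tau_{p(v)},\ \tau_{p(v)}+2h_j)\subseteq[\tau_u,\tau_w),$$
so it is processed entirely during time owned by the small nodes of $\bar P(u,w)$. One of these nodes therefore receives a set-up. Together with the $b$ big nodes, this gives $\hat y(u,w)\ge c$.

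Thus (12) holds. Lemma 7 and (16) complete the proof. □

Propositions 4 and 11 determine the worst case in terms of $N$, including the leading constant, and show that it is asymptotically the same for $R_1$ and $R_2$. In terms of the depth we have determined only the order of growth: the coefficient of $\ln T$ lies between $1/(2\ln2)$ and $1$. The exact constant in Corollary 9(iii) is also left open.
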